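# WHEN CAN ARCING BEAT THE SQUARE ROOT?

Claude

*Autonomous unpublished manuscript*

### Permanent Votes, Inexact Learners and the Littlestone Dimension

**Abstract**

An arcing algorithm reweights the training set, receives a classifier from a base learner, and gives it a vote that is never revised. In $k$ steps the standard algorithms bring the largest edge to within order $k^{-1/2}$ of the learner's largest weighted error, apart from a logarithm in the training set size $N$. We ask which ensembles allow a better exponent when the learner may return any member of the ensemble. For two-class ensembles closed under exchange of labels, they are exactly those of finite Littlestone dimension.

If the dimension is $L$, one algorithm with unit votes and no knowledge of the ensemble has rate $O((L+1)(1+\log N)\,k^{-1/2-4^{-L}/6})$. If the ensemble is known, the dependence on $N$ can be removed at a small cost in the exponent. These algorithms save calls to the learner, but we do not claim that they are computationally efficient. If the dimension is infinite, a learner with errors at most $1/2$ can hold every arcing algorithm to order $k^{-1/2}$, already with $N=4k$. For trees with twelve splits on one ordered variable, large training sets, and a learner that only promises error $1/2-\gamma$, no arcing algorithm has a better training error exponent than Adaboost. As a by-product, finite set systems of bounded Littlestone dimension have online discrepancy $O(n^{1/2-a})$, with $a>0$, against an adaptive adversary.

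## 1. Introduction

### 1.1 Background

Breiman [1997] put Adaboost (Freund and Schapire [1997]), arc-x4 and the method of Ji and Ma [1997] into one framework. In each of them a classifier receives its vote when it is selected, and keeps it. The *edge* of an instance is the fraction of the total vote cast for wrong labels. Breiman showed that these algorithms minimize functions of the edge. He also constructed universal algorithms, which drive the largest edge down to its least possible value without knowing that value.

He did not determine how fast this can be done. Later work showed that $O(\epsilon^{-2}\log N)$ steps give accuracy $\epsilon$ (Rätsch and Warmuth [2005]). That bound is the same for every ensemble, although the ensembles in use, such as small trees, are very simple. Can an arcing algorithm profit from this simplicity?

Breiman's framework assumes that the learner minimizes the weighted error exactly, and he points out that practical learners do not. We drop the assumption. As in the theory of weak learning, we judge the final vote against the weighted errors that the learner actually delivers.

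### 1.2 Examples: Two Kinds of Splits

The answer turns on the dimension of Littlestone [1988]. For a family of sets, this is the number of mistakes that can be forced on someone who predicts membership in an unknown set of the family, one point at a time.

*Example 1. Ordered variables.* The splits $\{x\le v\}$ of the line have VC-dimension one. Their Littlestone dimension is infinite, since bisection forces any number of mistakes. It is also infinite for the half-spaces used by Ji and Ma.

*Example 2. Categorical variables.* The splits $\{x_j=v\}$ on $p$ variables have Littlestone dimension at most $1+\log_2p$, however many values the variables take.

*Example 3. Equations.* The solution sets of linear equations in $p$ variables have Littlestone dimension at most $p+1$.

We will see that small trees can be arced in fewer than quadratically many steps in the last two examples, and not in the first.

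### 1.3 The Known Bounds

Freund [1995] and Klein and Young [2015] proved quadratic lower bounds on the number of steps. Grønlund, Larsen and Mathiasen [2019] proved one on the size of the final vote. These bounds use ensembles whose complexity grows with the required accuracy.

For ensembles of bounded VC-dimension and learners with error $1/2-\gamma$, Alon, Gonen, Hazan and Moran [2023] showed that about $1/\gamma$ calls suffice if the vote is replaced by a more complicated rule. For votes of half-spaces in $p$ dimensions they gave a lower bound of about $\gamma^{-2+2/(p+1)}$. The sample sizes needed with such ensembles are studied by da Cunha, Larsen and Zou [2026].

For games of finite Littlestone dimension, Hanneke, Livni and Moran [2021] obtained rates of square root type that do not depend on the size of the game. Daskalakis and Golowich [2022] obtained faster rates when all players follow a prescribed algorithm. In our problem the learner is not under our control.

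Discrepancy theory has a parallel question. Bounded VC-dimension lowers the discrepancy of $n$ points below $\sqrt n$ by a power of $n$ (Matoušek, Welzl and Wernisch [1993]). When signs must be chosen as the points arrive, Alon et al. [2021] proved the bound $O(\sqrt{Ln})$ for Littlestone dimension $L$.

### 1.4 The Present Study

A learner slows an arcing algorithm by returning classifiers whose weighted errors sit just at the level it has promised. With an ordered variable it can always do this, by sliding thresholds. Our main technical result, in Section 3, says that finite Littlestone dimension makes it hard to do. If the weights move as a martingale, then sets whose weight is close to a given level can pick up only a small amount of quadratic variation.

Section 4 turns this inequality into a universal arcing algorithm with unit votes and an exponent better than $1/2$. Section 5 removes the dependence on $N$ for a known ensemble and derives the discrepancy bound. Section 6 proves the lower bounds, for learners that need not minimize the error. Section 7 combines the results for trees, and Section 8 contains remarks.

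## 2. Framework and Dimension

Let $X$ be a training set of $N$ labeled instances and $P$ the uniform distribution on it. The error set $e\subset X$ of a classifier consists of the instances it gets wrong, and $1_e$ is its indicator. For a signed measure $\delta$ and a function $g$, write $\delta(g)=\sum_x\delta(x)g(x)$. Logarithms are natural.

An *arcing algorithm* is a deterministic procedure that works with a learner as follows. At step $t$:

i) The algorithm chooses a probability $Q_t$ on $X$, using the past.

ii) The learner returns a classifier from the ensemble $H$, with error set $e_t$. It may use any rule, including one that depends on the past.

iii) The algorithm gives this classifier a vote $b_t\ge0$, which is permanent.

After $k$ steps the votes, assumed not all zero, are normalized to a vector $\mathbf c$ with sum one. Put

$$\mathrm{edge}(\mathbf c)=\sum_{t\le k}c_t1_{e_t},\qquad \mathrm{top}(\mathbf c)=\max_X\mathrm{edge}(\mathbf c),\qquad \phi_k=\max_{t\le k}Q_t(e_t).$$

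The objective is to make $\mathrm{top}(\mathbf c)-\phi_k$ small. Let $\phi^*$ be the bottom edge, the least value of top over all votes from $H$. If the learner minimizes the weighted error, then $\phi_k\le\phi^*$ (Breiman [1997], Theorem 2.2). So our upper bounds also give rates of convergence to $\phi^*$ in the original framework.

**Definition 2.1** *The empty family of sets has dimension $-1$. A non-empty family has dimension at least $0$. It has dimension at least $\ell+1$ if, for some point $x$, the members containing $x$ and the members omitting $x$ both form families of dimension at least $\ell$.*

This is the Littlestone dimension, written dim. The *dual dimension* is obtained by exchanging the roles of points and sets. We identify a two-class ensemble with the family of sets on which its members predict the first class. Its error sets on any training set then have dimension at most $\dim H$.

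A *ladder* of length $n$ consists of points $x_1,\dots,x_n$ and sets $s_1,\dots,s_n$ such that $x_i\in s_j$ exactly when $i\le j$. Three known facts will be used in Sections 5–7.

**(F1)** The dimension and the greatest length of a ladder are each bounded by a function of the other. Consequently the dual dimension is bounded by a function of the dimension. This is due to Shelah and Hodges; see Alon, Livni, Malliaris and Moran [2019].

**(F2)** Suppose a family has dual dimension $D$. A *forecaster* is a rule that is shown members $e_1,e_2,\dots$ in turn and outputs a bit after each. For every $m$ there is a list of at most $(m+1)^D$ forecasters such that, for every point $x$ and every sequence of at most $m$ members, one of them outputs $1_{e_1}(x),1_{e_2}(x),\dots$ (Ben-David, Pál and Shalev-Shwartz [2009]).

**(F3)** The Boolean combinations of at most $q$ members of a family have dimension bounded in terms of $q$ and the dimension of the family (Alon, Beimel, Moran and Stemmer [2020]).

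## 3. Walks Near a Level

### 3.1 Description

Let $\xi_1,\dots,\xi_m$ be independent fair signs. A quantity with index $i$ is *predictable* if it depends only on $\xi_1,\dots,\xi_{i-1}$. A *walk* consists of:

- probabilities $R_i=R_{i-1}+\xi_i\delta_i$ on $X$, with $R_0$ fixed and $\delta_i$ predictable;
- predictable levels $0\le\psi_1\le\dots\le\psi_m\le1$;
- a predictable choice of *active* steps, and a predictable set $e_i\subset X$ at each active step.

Thus $R_i$ is a martingale, and $|\delta_i(x)|\le R_{i-1}(x)$ for all $x$.

The set $e_i$ is *kept* if $\xi_i=+1$. Let $\mathcal A_i$ be the family of sets kept in the first $i$ steps. The walk has *order* $\ell$ if $\dim(\mathcal A_{i-1}\cup\{e_i\})\le\ell$ at every active step, for every outcome of the signs.

Fix a width $0<w\le1$. An active step is *critical* if

$$|R_{i-1}(e_i)-\psi_i|\le w\quad\text{and}\quad|\delta_i(e_i)|\le w .$$

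In this section and the next, $\Lambda=1+\log N$ and $\kappa=176\Lambda$. We take $0/0=0$.

### 3.2 Two Entropy Bounds

**Lemma 3.1** *For predictable functions $g_i$ on $X$,*

$$\mathbb E\sum_i\frac{\delta_i(g_i)^2}{R_{i-1}(g_i^2)}\le2\Lambda .$$

*In particular, $\mathbb E\sum_{\rm active}\delta_i(e_i)^2\le2\Lambda$.*

proof: By the Cauchy–Schwarz inequality, the $i$th term is at most $\sum_x\delta_i(x)^2/R_{i-1}(x)$. On $[-1,1]$ we have $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$. So the last sum is at most twice the conditionally expected fall in entropy from $R_{i-1}$ to $R_i$. The entropy lies between $0$ and $\log N$. ∎

Given $0<r\le1$, divide the walk into *epochs*. Put $\tau_0=0$. Let $\tau_s$ be the first $i>\tau_{s-1}$ at which some set $A$ satisfies

$$R_i(A)>r\quad\text{and}\quad R_{\tau_{s-1}}(A)\le r/2,\tag{3.1}$$

with $\tau_s=\infty$ if there is no such $i$. Epoch $s$ consists of the steps $\tau_s<i\le\tau_{s+1}$.

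**Lemma 3.2** *The expected number of $s\ge1$ with $\tau_s\le m$ is at most $16\Lambda/r$.*

proof: Stop all the times at $m$. By the martingale property, the expected fall in entropy from $\tau_{s-1}$ to $\tau_s$ is the expected relative entropy of $R_{\tau_s}$ with respect to $R_{\tau_{s-1}}$. Suppose (3.1) holds, and let $u$ and $v$ be the new and old weights of $A$. By the log-sum inequality the relative entropy is at least

$$u\log(u/v)-u+v\ge u(\log2-\tfrac12)\ge r/16 .$$

Now sum over $s$. ∎

### 3.3 The Main Inequality

**Theorem 3.3** *For every walk of order $\ell\ge0$,*

$$\mathbb E\sum_{\rm critical}\delta_i(e_i)^2\le\kappa^{4/3}\,w^{4^{-\ell}} .$$

proof: Let $U_\ell$ be the supremum of the left side over walks of order $\ell$. A walk of order $-1$ has no active steps, so $U_{-1}=0$. We will show that for all $\ell\ge0$ and $r\ge w$,

$$U_\ell\le88\Lambda\,(r+r^{-3}U_{\ell-1}).\tag{3.2}$$

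This gives the theorem by induction. Take $r=\kappa^{1/3}w^{4^{-\ell}}$. Then $U_{\ell-1}\le r^4$, and (3.2) yields $U_\ell\le\kappa r$.

Since $U_\ell\le2\Lambda$, we may assume $r\le1$ in proving (3.2). For a family $\mathcal A$ define

$$\mathrm{core}(\mathcal A)=\{x:\ \dim\{e\in\mathcal A:x\in e\}\ge\ell\}.$$

This is a form of Littlestone's optimal prediction rule. The core grows with $\mathcal A$. Put $F_i=\mathrm{core}(\mathcal A_i)$. Put $f_i=\mathrm{core}(\mathcal A_{i-1}\cup\{e_i\})$ at active steps, and $f_i=F_{i-1}$ at the others. Writing $\triangle$ for symmetric difference, we have:

(∗) *If $x\in e_i\triangle f_i$, the members of $\mathcal A_{i-1}\cup\{e_i\}$ that agree with $e_i$ at $x$ form a family of dimension at most $\ell-1$.*

For $x\in e_i\setminus f_i$ this is the definition of the core. For $x\in f_i\setminus e_i$, the members containing $x$ have dimension at least $\ell$. If the members omitting $x$ did too, the whole family would have dimension greater than $\ell$.

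Next we bound the movement of the core. The sets $F_i\setminus F_{i-1}$ are disjoint, and the $i$th is known at time $i$. Hence

$$\mathbb E\sum_iR_i(F_i\setminus F_{i-1})=\mathbb E\sum_iR_m(F_i\setminus F_{i-1})\le1.\tag{3.3}$$

Let $G_i=f_i\setminus F_{i-1}$, $u_i=R_{i-1}(G_i)$ and $v_i=\delta_i(G_i)$. The set $F_i\setminus F_{i-1}$ equals $G_i$ when $\xi_i=+1$ and is empty otherwise. So (3.3) says that $\mathbb E\sum(u_i+v_i)\le2$. Since $u_i\le2(u_i+v_i)+v_i^2/u_i$, Lemma 3.1 gives

$$\mathbb E\sum_iR_{i-1}(G_i)\le4+2\Lambda.\tag{3.4}$$

Every critical step is of at least one of the following three kinds.

*First kind: $R_{i-1}(G_i)>r$.* Here $\delta_i(e_i)^2\le r^2\le rR_{i-1}(G_i)$. By (3.4), these steps contribute at most $(4+2\Lambda)r$.

*Second kind: $R_{i-1}(G_i)\le r$ and $R_{i-1}(e_i\triangle f_i)\le r$.* Here $g_i=1_{e_i}-1_{F_{i-1}}$ satisfies $R_{i-1}(g_i^2)=R_{i-1}(|g_i|)\le2r$. By Lemma 3.1, the expected sum of $\delta_i(g_i)^2$ over these steps is at most $4\Lambda r$.

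For all $i$, put $z_i=R_{i-1}(F_{i-1})-\psi_i$ and $z_i'=z_i+\xi_i\delta_i(F_{i-1})$. At a step of the second kind, $|z_i|\le3r$ and $|\delta_i(F_{i-1})|\le3r$. We argue as in Tanaka's formula for local time. Let

$$\chi(z)=z^2/(12r)\ \text{ for }|z|\le6r,\qquad\chi(z)=|z|-3r\ \text{ otherwise}.$$

This function is convex and 1-Lipschitz, and $0\le\chi(z)\le|z|$. The conditional mean of $\chi(z'_i)-\chi(z_i)$ is always non-negative. At a step of the second kind it equals $\delta_i(F_{i-1})^2/(12r)$. On the other hand,

$$\sum_i[\chi(z_i')-\chi(z_i)]\le\chi(z_m')+\sum_{i<m}|z_{i+1}-z_i'|\le1+\sum_{i<m}\big[R_i(F_i\setminus F_{i-1})+\psi_{i+1}-\psi_i\big].$$

By (3.3), the right side has mean at most 3. So the expected sum of $\delta_i(F_{i-1})^2$ over these steps is at most $36r$. Since $\delta_i(e_i)^2\le2\delta_i(F_{i-1})^2+2\delta_i(g_i)^2$, they contribute at most $(72+8\Lambda)r$.

*Third kind: $R_{i-1}(e_i\triangle f_i)>r$.* If such a step lies in epoch $s$, then $R_{\tau_s}(e_i\triangle f_i)>r/2$, by the definition of the epochs. At the start of each epoch draw

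$$n=\lceil(2/r)\log(1/r)\rceil\le2/r^2$$

independent points from $R_{\tau_s}$. The draws have no effect on the walk. Given the whole walk, the probability that they all miss $e_i\triangle f_i$ is at most $e^{-nr/2}\le r$. By Lemma 3.1, the steps for which this happens contribute at most $2\Lambda r$.

Assign every other step of the third kind to the pair $(x,1_{e_i}(x))$, where $x$ is the first point drawn for its epoch that lies in $e_i\triangle f_i$. Condition on the walk up to $\tau_s$ and on the points drawn then, and fix one of the at most $2n$ pairs. In the rest of the walk, call a step active only if it lies in epoch $s$ and is assigned to this pair. This choice is predictable.

All sets of the new walk agree at $x$, and those it keeps are also kept by the original walk. By (∗), the new walk has order $\ell-1$. So it contributes at most $U_{\ell-1}$. By Lemma 3.2, all pairs in all epochs together contribute at most

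$$2n(1+16\Lambda/r)\,U_{\ell-1}\le68\Lambda r^{-3}U_{\ell-1}.$$

The other contributions add up to $(76+12\Lambda)r\le88\Lambda r$. This proves (3.2). ∎

## 4. A Universal Algorithm with Unit Votes

### 4.1 Description

We convert Theorem 3.3 into a potential function. Making a potential out of a martingale inequality is an idea of Burkholder and of Pisier [1975]. It was used in online learning by Srebro, Sridharan and Tewari [2011] and by Foster, Rakhlin and Sridharan [2018].

The algorithm runs in blocks. A block has a length $m$ and a dimension bound $L$. Put

$$\alpha=4^{-L},\qquad w=m^{-1/3},\qquad\eta=\kappa^{2/3}m^{-1/2-\alpha/6}.$$

The *reward* of an active step is $\delta_i(e_i)^2/w$, with an extra $\delta_i(e_i)^2/\eta$ if the step is critical. Other steps have no reward. For a probability $Q$, a level $\psi$ and a family $\mathcal A$, let $V_j(Q,\psi,\mathcal A)$ be the supremum of the expected total reward over walks of length $j$ such that

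$$R_0=Q,\qquad\psi_1\ge\psi,\qquad\dim(\mathcal A\cup\mathcal A_{i-1}\cup\{e_i\})\le L\ \text{ at all active steps}.$$

Put $V_0=0$ and $V=(V_0+\dots+V_{m-1})/m$. These functions do not increase when $\psi$ or $\mathcal A$ increases. By Lemma 3.1 and Theorem 3.3,

$$0\le V_j\le B,\qquad B=2\Lambda/w+\kappa^{4/3}w^\alpha/\eta\le34\Lambda\,m^{1/2-\alpha/6}.\tag{4.1}$$

**One block**

*Start with the function $S=0$, the level $\psi=0$ and the empty family $\mathcal A$. At each step let*

$$\Phi=\sup_Q\,[\,Q(S)+2V(Q,\psi,\mathcal A)\,],$$

*and give the learner a probability $Q$ that comes within $1/m$ of this supremum. Give the returned classifier vote one. If its error set is $e$, update*

$$\psi'=\max(\psi,Q(e)),\qquad S'=S+1_e-\psi',\qquad\mathcal A'=\mathcal A\cup\{e\}.$$

**arc-u3 algorithm**

*Start with $L=0$ and run blocks of lengths $1,2,4,\dots$. Whenever the dimension of the family of all error sets returned so far exceeds $L$, set $L$ equal to that dimension and begin again with a block of length one. All earlier votes are retained.*

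The name continues Breiman's arc-u1 and arc-u2. The algorithm uses only $N$ and the error sets it has seen.

### 4.2 Convergence

**Theorem 4.1** *There is an absolute constant $C$ such that, for any number of classes, any learner and every $k$, arc-u3 satisfies*

$$\mathrm{top}(\mathbf c)\le\phi_k+C(L+1)(1+\log N)\,k^{-1/2-4^{-L}/6},$$

*where $L=\dim\{e_1,\dots,e_k\}$.*

proof: Consider a step of a block at which the dimension bound is not exceeded. Let $Q$ be the weights used, $e$ the set returned, and $\Phi'$ the next value of $\Phi$.

Always $\Phi'\le\Phi+1$, because $S'\le S+1$ and $V$ does not increase. We use this bound when $Q(e)>\psi+w/2$. Such a step raises the level by more than $w/2$, so it occurs at most $2/w$ times in the block.

Otherwise $\psi\le\psi'\le\psi+w/2$. Take any probability $Q'$, and put $\bar Q=(Q+Q')/2$ and $\delta=(Q'-Q)/2$. Consider an active step of a walk from $\bar Q$, with increment $\delta$, level $\psi$ and set $e$. Let $\rho$ be its reward. We claim that

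$$Q'(e)-\psi'\le\eta+4\rho.\tag{4.2}$$

This is clear if $Q'(e)\le\psi'$. If not, then $Q(e)\le\psi'<Q'(e)$. So the left side is at most $2\delta(e)$, and $|\bar Q(e)-\psi'|\le\delta(e)$. There are two cases.

- If $\delta(e)>w/2$, then $2\delta(e)\le4\delta(e)^2/w\le4\rho$.
- If $\delta(e)\le w/2$, the step is critical, and $2\delta(e)\le\eta+\delta(e)^2/\eta\le\eta+\rho$.

This proves (4.2).

The step of the walk either moves to $Q'$ and keeps $e$, or moves to $Q$ and does not keep it. Following it by nearly optimal walks shows that

$$V_{j+1}(\bar Q,\psi,\mathcal A)\ge\rho+\tfrac12V_j(Q,\psi,\mathcal A)+\tfrac12V_j(Q',\psi',\mathcal A').$$

Average over $j=0,\dots,m-1$, use (4.1), multiply by 4, and add $2\bar Q(S)=Q(S)+Q'(S)$. The result is

$$2\Phi+4B/m\ge4\rho+[\,Q(S)+2V(Q,\psi,\mathcal A)\,]+[\,Q'(S)+2V(Q',\psi',\mathcal A')\,].$$

The first bracket is at least $\Phi-1/m$. Also $Q'(S')=Q'(S)+Q'(e)-\psi'$. Apply (4.2) and take the supremum over $Q'$ to get

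$$\Phi'\le\Phi+\eta+(4B+1)/m .$$

At the start of the block $\Phi\le2B$. At all times $\max_XS\le\Phi$, since $V\ge0$. So throughout the block

$$\max_XS\le6B+m\eta+1+2/w\le240\Lambda\,m^{1/2-\alpha/6}.\tag{4.3}$$

The exponent in (4.3) is at least $1/3$ and increases with the dimension bound. The blocks begun with any one dimension bound have lengths $1,2,4,\dots$, none greater than $k$. So their bounds add up to at most $1200\Lambda k^{1/2-4^{-L}/6}$, with $L$ as in the theorem.

At most $L+1$ dimension bounds are used. At most $L$ steps exceed the current bound, and each adds at most one error to any instance. All levels are at most $\phi_k$. Hence no instance is misclassified more than

$$k\phi_k+1200(L+1)\Lambda k^{1/2-4^{-L}/6}+L$$

times. Divide by $k$. ∎

## 5. Known Ensembles

### 5.1 A Rate Free of the Training Set Size

**Theorem 5.1** *For each $L$ there is a constant $C_L$ with the following property. Suppose the family $\mathcal E$ of all error sets of $H$ on $X$ has dimension at most $L$. Then there is an arcing algorithm with unit votes, depending on $\mathcal E$, such that for any learner and every $k$,*

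$$\mathrm{top}(\mathbf c)\le\phi_k+C_L\,k^{-1/2-4^{-L}/7}.$$

proof: Let $D$ be the dual dimension of $\mathcal E$. By (F1) it is bounded in terms of $L$. Fix a block length $m$ and redefine $\Lambda=1+D\log(2m+1)$, keeping $\kappa=176\Lambda$. We consider only walks of length at most $m$, padded to length $m$ by inactive steps with $\delta_i=0$. Say now that a walk has order $\ell$ if all its sets lie in one fixed family $\mathcal B\subset\mathcal E$ of dimension at most $\ell$.

Repeat the proof of Theorem 3.3 with $F_i=f_i=f=\mathrm{core}(\mathcal B)$ for all $i$. There are no steps of the first kind. The steps assigned to a point $x$ have their sets in $\{e\in\mathcal B:x\in e\triangle f\}$, which has dimension at most $\ell-1$ by the argument for (∗). The two lemmas are needed only in special cases:

a) Lemma 3.1, with $g_i=1_{e_i}-1_f$ at active steps and $g_i=0$ at the others, where $f$ is a fixed set, possibly empty.

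b) Lemma 3.2, with $A$ in (3.1) restricted to the sets $e\triangle f$, $e\in\mathcal B$.

We prove these with the new $\Lambda$. Take the forecasters of (F2) for sequences of length $2m$, and pair each with a guess for $1_f(x)$. This gives $K\le2(2m+1)^D\le e^\Lambda$ pairs. Suppose $Z$ is a random function on $X$, each of whose values always equals one of $K$ random variables $Z_j$ with $\mathbb E\exp Z_j\le1$. Then

$$\mathbb E\,R_m(Z)\le\mathbb E\max_jZ_j\le\log K\le\Lambda.\tag{5.1}$$

For a), put $\lambda_i=\delta_i(g_i)/R_{i-1}(g_i^2)$ and

$$Z=\sum_i(\lambda_i\xi_ig_i-\tfrac12\lambda_i^2g_i^2).$$

Each pair supplies a predictable sequence of candidate values for $g_i(x)$. Since $\cosh u\le e^{u^2/2}$, the resulting sum $Z_j$ has $\mathbb E\exp Z_j\le1$. By the martingale property,

$$\mathbb E\,R_m(Z)=\mathbb E\sum_i\big[\lambda_i\delta_i(g_i)-\tfrac12\lambda_i^2R_{i-1}(g_i^2)\big]=\tfrac12\,\mathbb E\sum_i\frac{\delta_i(g_i)^2}{R_{i-1}(g_i^2)} .$$

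So (5.1) gives a).

For b) we use sequential symmetrization, as in Rakhlin, Sridharan and Tewari [2015]. Generate the walk one epoch at a time. From time $\tau_{s-1}<m$, run two independent continuations, each until (3.1) holds or time $m$ is reached. Each continuation yields a function: the indicator of a set $e\triangle f$ satisfying (3.1), chosen by a fixed rule, or zero if there is none. Then toss a fair coin to decide which continuation is used. Call its function $g_s$ and the other one $g_s'$. Once the walk has ended, both are zero. There are at most $m$ tosses. Put

$$Z=\sum_s(\tfrac14g_s-\tfrac38g_s').$$

Show the forecasters the sets $e$ in the order in which they were generated. Each pair then supplies two bits before each toss. The conditional mean of the exponential of the corresponding term is $1$, or $e^{-1/8}$, or $(e^{1/4}+e^{-3/8})/2<1$. So (5.1) applies.

By the martingale property and (3.1), $\mathbb E\,R_m(g_s)\ge r\Pr(\tau_s\le m)$. Given the walk up to $\tau_{s-1}$, the function $g_s'$ is independent of the rest of the walk and has the same distribution as $g_s$. Hence

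$$\mathbb E\,R_m(g_s')=\mathbb E\,R_{\tau_{s-1}\wedge m}(g_s)\le(r/2)\Pr(\tau_s\le m).$$

Now (5.1) gives $(r/16)\sum_s\Pr(\tau_s\le m)\le\Lambda$, which is b).

So Theorem 3.3 holds in the new sense. Define $V_j$ using walks whose sets lie in $\mathcal E$, so that it does not depend on $\mathcal A$. The proof of (4.3) is unchanged. Blocks of lengths $1,2,4,\dots$ give the bound $1200(1+D\log(2k+1))k^{-1/2-4^{-L}/6}$, and the logarithm is absorbed by changing 6 to 7. ∎

### 5.2 Online Discrepancy

**Corollary 5.2** *For each $L$ there are $C,a>0$ with the following property. Let $\mathcal S$ be a family of subsets of a finite set $U$, with $\dim\mathcal S\le L$. There is a deterministic rule that gives each term of any sequence $u_1,u_2,\dots$ in $U$ a sign $\sigma_t$ on arrival, such that*

$$\Big|\sum_{t\le n,\ u_t\in s}\sigma_t\Big|\le Cn^{1/2-a}\qquad\text{for all }n\text{ and all }s\in\mathcal S .$$

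proof: Let $X$ consist of the pairs $(s,y)$ with $s\in\mathcal S\cup\{U\}$ and $y=\pm1$. Put $\omega_s=2\cdot1_s-1$. To each $u\in U$ and sign $\sigma$ attach the error set $\{(s,y):\sigma\omega_s(u)\ne y\}$.

In any ladder of these error sets, at least a quarter of the indices have the same pair $(y,\sigma)$. After reversing or shifting the order and dropping at most two indices, they give a ladder of $\mathcal S$. By (F1), the error sets have dimension bounded in terms of $L$.

Run the algorithm of Theorem 5.1. The two error sets attached to $u_t$ are complementary, so we can choose $\sigma_t$ to make $Q_t(e_t)\le1/2$. Applying the theorem to $(s,1)$ and $(s,-1)$ bounds $|\sum_{t\le n}\sigma_t\omega_s(u_t)|$ by $Cn^{1/2-a}$. Finally, $1_s=(\omega_s+\omega_U)/2$. ∎

comments: The rule is deterministic and works for every sequence, so an adaptive adversary gains nothing. The constants do not depend on the size of the system.

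## 6. Ordered Ensembles

The lower bounds in this section allow arbitrary non-negative votes. They also allow the algorithm to know $H$, the training set and $k$.

### 6.1 The Square Root Is Needed

**Theorem 6.1** *Let $H$ be a two-class ensemble of infinite dimension that is closed under exchange of labels. For each $k$ there is a training set of size $4k$ on which, against any arcing algorithm, some learner has $\phi_k\le1/2$ and forces*

$$\mathrm{top}(\mathbf c)\ge\tfrac12+(8k)^{-1/2}.$$

proof: Write the labels as $\pm1$ and put $n=2k$. By (F1) there are inputs $x_1,\dots,x_{2n}$ and classifiers $h_1,\dots,h_n\in H$ such that $h_j(x_i)=+1$ exactly when $i\le2j$. Put $h_0=-h_n$. Give the inputs alternating labels. The learner will use only the classifiers $\pm h_j$. These are constant on the $n$ consecutive pairs of inputs, so we regard them as functions on the pairs, with the uniform inner product.

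Let $M$ be the sum of the classifiers returned before step $t$, each multiplied by its vote. The numbers $\langle M,h_j\rangle$ are opposite at $j=0$ and $j=n$, and consecutive ones differ by at most $2\max|M|/n$. So for some $j$,

$$|\langle M,h_j\rangle|\le\frac1n\sum_{s<t}b_s .$$

The learner returns whichever of $\pm h_j$ has weighted error at most $1/2$. Then $\|M\|^2$ increases by at least $b_t^2-(2/n)b_t\sum_{s<t}b_s$.

After $k$ steps, normalize the votes to sum one. Then $\|M\|^2\ge1/k-1/n=1/(2k)$. So $|M|\ge(2k)^{-1/2}$ on some pair, and one instance of that pair has edge $(1+|M|)/2$. ∎

comments: i) Playing orthogonally to the current sum is the classical strategy in balancing games (Spencer [1977]; for intervals, see Jiang, Kulkarni and Singla [2019]). ii) Consider two-class ensembles closed under exchange of labels. Theorems 4.1 and 6.1 show that a guarantee $\mathrm{top}(\mathbf c)-\phi_k\le C(1+\log N)^Ck^{-1/2-a}$, with $a>0$ and valid for all training sets and learners, is possible if and only if $\dim H<\infty$.

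### 6.2 Arc-ex Has the Best Exponent

The learner in Theorem 6.1 need be no better than guessing. With a few more thresholds we can treat every promised error $\phi$ and find the exact exponent. For $0<\phi<\theta<1$ put

$$I=\theta\log\frac\theta\phi+(1-\theta)\log\frac{1-\theta}{1-\phi},\qquad\beta=\log\frac{\theta(1-\phi)}{\phi(1-\theta)},\qquad v=\theta(1-\theta).$$

Consider Breiman's exponential weighting, arc-ex, with the constant step $\beta$. If all weighted errors are at most $\phi$, each step multiplies the $P$-mean of $\exp(\beta\sum_t1_{e_t})$ by at most $1-\phi+\phi e^\beta$. This gives the familiar bound

$$P(\mathrm{edge}(\mathbf c)\ge\theta)\le e^{-kI}.\tag{6.1}$$

**Theorem 6.2** *Suppose $X$ can be arranged in a cycle so that every union of at most six runs of consecutive instances is an error set of $H$. Then against any arcing algorithm, some learner has $\phi_k\le\phi$ and forces*

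$$P(\mathrm{edge}(\mathbf c)>\theta)\ge\frac v8\exp\Big(-kI-\beta\sqrt k\,\log\frac{10}v\Big)-\frac{12k}N .$$

proof: We use a theorem of Stromquist and Woodall [1985]. Given $n\ge2$ non-atomic probabilities on a circle and a number $\phi\in[0,1]$, some union of at most $n-1$ arcs has measure $\phi$ under all of them.

Represent the instances by $N$ equal cells of a circle. Spread $P$ and each $Q_t$ uniformly within the cells. The learner will construct sets $K_t$, each a union of at most six arcs. Put

$$\zeta_t=1_{K_t}-\theta,\qquad S_t=\sum_{s\le t}b_s\zeta_s,\qquad T_t=\sum_{s\le t}\zeta_s .$$

Let $\mu_0=P$. Obtain $\mu_t$ from $\mu_{t-1}$ by multiplying it by $\theta/\phi$ on $K_t$ and by $(1-\theta)/(1-\phi)$ elsewhere. Thus

$$d\mu_k/dP=\exp(kI+\beta T_k).\tag{6.2}$$

At step $t$ choose $K_t$ so that $Q_t(K_t)=\phi$ and

$$\int_{K_t}g\,d\mu_{t-1}=\phi\int g\,d\mu_{t-1}\quad\text{for }g=1,\ S_{t-1},\ S_{t-1}^2,\ S_{t-1}^3,\ S_{t-1}^4,\ e^{T_{t-1}/\sqrt k}.$$

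These are seven conditions. The functions $g$ are bounded and include the constant, so by adding constants and normalizing we can write them as conditions on seven probabilities. Hence six arcs suffice. The learner returns the error set consisting of the instances whose cells lie inside $K_t$, apart from endpoints. Its weighted error is at most $\phi$.

For each of the six functions $g$ and any function $u$,

$$\int g\,u(\zeta_t)\,d\mu_t=[\,\theta u(1-\theta)+(1-\theta)u(-\theta)\,]\int g\,d\mu_{t-1}.$$

In particular $\mu_t$ is a probability. The identity holds for all $u$, so it applies whatever vote $b_t$ the algorithm now selects. By induction, the first four moments of $S_k$ and the mean of $e^{T_k/\sqrt k}$ under $\mu_k$ are the same as if the $\zeta_t$ were independent centered Bernoulli($\theta$) variables.

Such a variable has variance $v\le1/4$ and fourth moment at most $v$. With $W=\sum b_t^2$, this gives

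$$\mu_k(S_k)=0,\qquad\mu_k(S_k^2)=vW,\qquad\mu_k(S_k^4)\le vW^2 .$$

By Hölder's inequality $\mu_k(|S_k|)^2\ge\mu_k(S_k^2)^3/\mu_k(S_k^4)\ge v^2W$. The positive part of $S_k$ has half the mean of $|S_k|$, so the Cauchy–Schwarz inequality gives $\mu_k(S_k>0)\ge v/4$.

By Hoeffding's lemma, $\mu_k(e^{T_k/\sqrt k})\le e^{1/8}$. Hence $\mu_k(T_k>\sqrt k\log(10/v))\le v/8$. It follows from (6.2) that

$$P(S_k>0)\ge\frac v8\exp\Big(-kI-\beta\sqrt k\,\log\frac{10}v\Big).$$

At most $12k$ cells have an endpoint of one of the arcs in their interior. On every other cell, $S_k>0$ means that the instance has edge greater than $\theta$. ∎

comments: For large enough training sets, the theorem shows that the exponent $I$ in (6.1) cannot be improved. At $\theta=1/2$ this is the exponent in the lower bound of Freund [1995], whose learner errs independently on each instance. With permanent votes, the learner needs to imitate only a few moments of independence, and an ensemble of bounded VC-dimension can do that.

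## 7. Trees

**Theorem 7.1** *Let $H$ consist of the two-class trees with at most $q$ splits from a family $\mathcal S$, where $q\ge12$. Consider all learners whose weighted errors are at most $1/2-\gamma$, where $0<\gamma\le1/4$. Put $I=-\frac12\log(1-4\gamma^2)$.*

*i) If $\dim\mathcal S<\infty$, there are $C,a>0$, depending only on $q$ and $\dim\mathcal S$, such that an arcing algorithm with unit votes and knowledge of $H$ has no training errors at any step $k\ge C\gamma^{-2+a}$, on any training set.*

*ii) If $\dim\mathcal S=\infty$ and $0<\nu<1/64$, there is a training set on which any arcing algorithm that guarantees training error at most $\nu$ after $k$ steps must have*

$$kI+15\sqrt{kI}\ge\log\frac1{64\nu}.$$

proof: For i), $H$ has finite dimension by (F3). Apply Theorem 5.1, and note that $\mathrm{top}(\mathbf c)<1/2$ implies that there are no training errors.

For ii), use (F1) to find a ladder of length $N\ge12\log(1/\nu)/(\nu I)$, and give all its points the same label. A union of six cyclic runs has at most twelve boundaries along the ladder, so it is the error set of a tree in $H$.

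If $kI\ge\log(1/\nu)$ there is nothing to prove. Otherwise $12k/N\le\nu$, and Theorem 6.2 with $\theta=1/2$ gives

$$2\nu\ge\tfrac1{32}\exp(-kI-\beta\sqrt k\log40).$$

Here $\beta\le4\gamma/(1-4\gamma^2)\le16\gamma/3$ and $I\ge2\gamma^2$. So $\beta\log40\le15\sqrt I$. ∎

comments: Adaboost has training error at most $\nu$ once $kI\ge\log(1/\nu)$. In case ii) its number of steps is therefore optimal among arcing algorithms up to a constant factor for each fixed $\nu<1/64$. The factor tends to one as $\nu\to0$, uniformly in $\gamma$.

## 8. Remarks

For permanent votes and inexact learners, the VC-dimension does not decide whether an ensemble can be arced quickly. Small trees on a single ordered variable already force the worst-case exponent. Ensembles whose ladders have bounded length always admit a saving by a power of the number of steps.

The lower bounds use the freedom of the learner in an essential way. They do not apply to exact minimization. Nor do they cover a learner that always answers the same weights with the same classifier, since an algorithm could then raise an old vote by repeating an old query. The upper bounds hold for every learner.

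The saving in the exponent is small when $L$ is large, and we do not know its correct order. The potential $V$ is a supremum over walks, and we have no efficient way to compute it. Finally, all the results concern the edge on the training set. They do not address Breiman's observation that a lower edge can come with a higher test set error.
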